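# Local and Global Shuffling in Distributed Stochastic Gradient Descent: An Exact Threshold in the Number of Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed stochastic gradient descent (SGD), the training data are shuffled and split among $M$ workers. After each epoch they are reshuffled, either globally or inside each worker. Local shuffling moves no data, and it has been argued that it therefore loses information. How many epochs does it take before the two procedures can be told apart from the mini-batches they produce? We answer this question exactly in the limit of a large training set. With $b$ examples per worker per step, the threshold is

$$
S^*=\frac{bM\log M}{bM\log M-\log\big((bM)!/b!^M\big)},
$$

which is about $2b\log M/\log(2\pi b)$ for large $b$ and $M$. Below $S^*$ epochs the two laws are mutually contiguous, and we compute their limiting total variation distance. For $S\le b$ epochs below the threshold, this distance is at most $0.27\,S/b$, whatever the number of workers. Guarantees therefore pass between the two procedures with no assumption on the loss or the learning rate. Above $S^*$ the distance tends to one, and there are smooth non-convex problems that SGD solves with global shuffling but not with local shuffling. The main ingredient is a sharp entropy inequality for balanced words.

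## 1 Introduction

SGD is usually run on shuffled data. When training is spread over several machines, the cost of shuffling depends on how it is done. *Global shuffling* redistributes the whole training set after every epoch. *Local shuffling* distributes it once, after which each worker permutes only its own part.

Meng et al. [1] formulated both procedures and compared their convergence bounds. For $n$ examples, their bounds for local shuffling have $n/M$ in place of $n$ in one error term. They attributed this to information lost when workers exchange no data. Later work obtained good rates for local shuffling on particular classes of objectives [2], and experiments often find little difference between the procedures [3]. Upper bounds for a class of objectives, however, cannot say whether the procedures behave alike on a given problem.

The same paper [1] measures an imperfect shuffle by its total variation distance from a perfect one. We apply this measure to local shuffling itself. Synchronous SGD sees which examples are used at each step, but not which worker supplied them. The partition is thus a hidden variable, and one can ask when the mini-batches begin to reveal that it exists.

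First, we show that the two procedures are contiguous for $S<S^*$ epochs: an event has vanishing probability under one exactly when it does under the other. We also identify the limit of the likelihood ratio. This gives a comparison that holds on every problem, including non-convex and non-smooth ones.

Second, we show that the threshold is exact. For $S>S^*$ the laws separate, and SGD itself can turn the separation into a difference in training loss.

Finally, we prove the entropy inequality that makes the two sides meet. It extends a theorem of Bristiel and Caputo [4] from permutations to words in which each letter occurs $b$ times.

## 2 Distributed SGD with shuffling and related work

### 2.1 Distributed SGD with shuffling

There are $M\ge2$ workers, each using $b\ge1$ examples per step. Put $B=bM$ and $n=BT$, so that an epoch has $T$ steps. To minimize $F=\frac1n\sum_i f_i$, distributed SGD performs

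$$
w_{k+1}=w_k-\frac{\eta_k}{B}\sum_{i\in\mathcal B_k}\nabla f_i(w_k),\tag{1}
$$

where $\mathcal B_k$ is the union of the workers' mini-batches at step $k$.

A *batching* is an ordered division of $[n]$ into $T$ sets of size $B$. A *partition* is a map $c:[n]\to[M]$ that takes each value $bT$ times. A batching $Y$ is *compatible* with $c$, written $c\sim Y$, if each of its sets contains exactly $b$ examples of each worker. The *schedule* of an $S$-epoch run is its sequence of batchings $(Y_1,\dots,Y_S)$. The procedures of [1] give two laws on schedules.

- **Global shuffling, $\mathbb P_g$.** The $Y_s$ are independent and uniform.
- **Local shuffling, $\mathbb P_l$.** The initial shuffle produces a uniform partition $c$. Given $c$, the $Y_s$ are independent and uniform among the batchings compatible with $c$.

A *training outcome* is a function of the schedule and of randomness independent of it. Examples are the training loss, test error and gradient norm of (1), or of its variants with momentum or adaptive learning rates. The losses, dimension and learning rates may depend on $n$ in any way. Methods that use the assignment of examples to workers, such as local model updates or per-worker batch normalization, are not covered.

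Throughout, $b,M,S$ are fixed and $T\to\infty$. Logarithms are natural. Let

$$
\omega=\frac{B!}{b!^M},\qquad \Delta=B\log M-\log\omega,\qquad S^*=\frac{B\log M}{\Delta}.
$$

Here $\omega$ counts the *balanced words*, the elements of $[M]^B$ in which every letter occurs $b$ times. Since $1<\omega\le M^{B-1}$, we have $1<S^*\le B$. Stirling's formula gives

$$
\Delta=\tfrac{M-1}{2}\log(2\pi b)-\tfrac12\log M+O(M/b).
$$

We write $L=d\mathbb P_l/d\mathbb P_g$, so that $\|\mathbb P_l-\mathbb P_g\|_{TV}=\frac12\mathbb E_g|L-1|$.

### 2.2 Related work

Worst-case rates for sequential random reshuffling are now well understood for smooth convex losses [5, 6, 7]; see the survey [8]. For local shuffling, Yun, Rajput and Sra [2] proved a rate $\tilde O(1/(nS^2))$ under the Polyak–Łojasiewicz condition after sufficiently many epochs, with a lower bound that matches in $n$ and $S$. Nguyen et al. [3] compared local, partial and global shuffling experimentally. We know of no earlier comparison of the two laws on schedules.

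Our question is a detection problem for a planted partition. We use the small subgraph conditioning method of Robinson and Wormald [9], in Janson's form [10]. Mossel, Neeman and Sly [11] used it in the same way for stochastic block models. For $M=2$, finding a compatible partition is a regular $b$-in-$2b$ constraint problem. Satisfiability thresholds for the related regular $1$-in-$k$ and $2$-in-$k$ problems are due to Moore [12] and to Panagiotou and Pasch [13]. The latter also connect the second moment with a contraction inequality for relative entropy.

The case $b=1$ of Theorem 3.2 below is the inequality of Bristiel and Caputo [4], whose inductive strategy we follow. Applied to permutations of $B$ labelled slots, their inequality would give our contiguity result only up to about $\log B$ epochs. Reaching $S^*$ requires the sharp constant for every $b$. Our Lemma 7.1 uses the sequential exposure argument familiar from entropy bounds for permanents [14, 15].

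## 3 Analysis of local shuffling below the threshold

For $S<S^*$ and $k\ge2$, define

$$
v=\frac{(M-1)^2}{2}\log\frac{(1-1/B)^S}{1-S/B},
$$

$$
\lambda_k=\frac{(B-1)^k\big[(S-1)^k+(-1)^k(S-1)\big]}{2k},\qquad
\delta_k=\frac{(-1)^k(M-1)}{(B-1)^k}.
$$

**Theorem 3.1.** *Let $S<S^*$. As $T\to\infty$, the following hold.*

*(a) $\mathbb E_gL^2\to e^v$.*

*(b) The laws $\mathbb P_l$ and $\mathbb P_g$ are mutually contiguous. Under $\mathbb P_g$, the ratio $L$ converges in distribution to*

$$
W=\prod_{k\ge2}(1+\delta_k)^{\xi_k}e^{-\lambda_k\delta_k},
$$

*where the $\xi_k$ are independent Poisson variables with means $\lambda_k$.*

*(c) $\|\mathbb P_l-\mathbb P_g\|_{TV}\to\frac12\mathbb E|W-1|$, and*

$$
1-e^{-v/10}\le\tfrac12\mathbb E|W-1|\le\tfrac12\sqrt{e^v-1}.
$$

The proof writes $\mathbb E_gL^2$ as a sum over the possible overlaps of two partitions. Nearly independent partitions contribute $e^v$. Identical partitions contribute exponentially little below $S^*$ and exponentially much above it. The difficulty is to rule out every intermediate overlap, and the next theorem does this. Here $H$ denotes Shannon entropy.

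**Theorem 3.2.** *Every random balanced word $Z=(Z_1,\dots,Z_B)$ satisfies*

$$
H(Z)\le\frac{\log\omega}{B\log M}\sum_{j=1}^B H(Z_j).
$$

*Equality holds when $Z$ is uniform.*

The proofs are in the Appendix. Theorem 3.1 has the following consequences for training.

**Corollary 3.3.** *Let $S<S^*$ and $S\le b$. There is $n_0=n_0(b,M,S)$ such that, for $n\ge n_0$, every event $A$ determined by a training outcome and every square-integrable real training outcome $R$ satisfy*

$$
|\mathbb P_l(A)-\mathbb P_g(A)|\le0.27\,\frac Sb,\qquad
|\mathbb E_lR-\mathbb E_gR|\le0.54\,\frac Sb\sqrt{\operatorname{Var}_gR}.
$$

**Corollary 3.4.** *Let $r<S^*$ and $r\le b$, and let $S$ be any multiple of $r$. Shuffle globally every $r$ epochs and locally otherwise. The resulting law and $\mathbb P_g$ are mutually contiguous, and the limit superior of their total variation distance is at most $\frac12\big(e^{Sr/(4b^2)}-1\big)^{1/2}$.*

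**Discussion.** Below the threshold, any convergence rate that holds in probability under one procedure holds under the other, on the same sequence of problems. In the range of Corollary 3.3, the mean errors differ by a fraction of a standard deviation, and that fraction does not grow with $M$. For fixed $b$, the threshold itself grows like $\log M$.

The scale $S/b$ is also necessary. Expanding the logarithm gives $v\ge S(S-1)/(16b^2)$. So for $2\le S<S^*$, the limiting distance is small exactly when $S/b$ is small.

These statements average over the initial shuffle, whereas the local bounds in [1] condition on the partition. Some randomness in the partition is needed, since compatibility with a known partition can be tested in one epoch.

## 4 Analysis of local shuffling above the threshold

**Theorem 4.1.** *Let $S>S^*$. Then $\|\mathbb P_l-\mathbb P_g\|_{TV}\ge1-e^{-\Omega(T)}$.*

*Moreover, for all large $T$ there are smooth nonnegative losses $f_1,\dots,f_n$ with $\min F=0$, whose gradients and Hessians are bounded in norm by an absolute constant times $B$. On these losses, (1) with $w_0=0$ and $\eta_k=1$ behaves as follows.*

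- *Under global shuffling, $F(w_{ST})=0$ with probability $1-e^{-\Omega(T)}$.*
- *Under local shuffling, $F(w_{ST})\ge c_0F(w_0)>0$ always, where $c_0$ depends only on $b,M,S$.*

Above $S^*$, a globally shuffled schedule almost never admits a compatible partition. The losses make the iterate record its schedule and then test this property.

**Discussion.** The example is artificial, and reversing the test makes local shuffling the better procedure. It shows that no comparison free of assumptions on the loss can extend past $S^*$. It does not show that local shuffling is harmful there on ordinary problems.

The two theorems leave out only $(b,M,S)=(1,2,2)$. Indeed, $S=S^*$ means $\omega^S=M^{B(S-1)}$. By Bertrand's postulate, some prime in $(B/2,B]$ divides $\omega$ exactly once. Hence $S$ is a positive multiple of $B(S-1)$, which forces $B=S=2$.

## 5 Numerical values

The table evaluates our formulas; it does not report experiments. The first two values of $b$ are those used in [1].

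| $b$ | $M$ | $S^*$ | chosen $S$ | upper bound on the limiting distance |
|---|---|---|---|---|
| 5 | 8 | 7.5 | 3 | 0.12 |
| 20 | 8 | 20.9 | 10 | 0.11 |
| 32 | 256 | 67.4 | 30 | 0.25 |
| 128 | 64 | 163.3 | 90 | 0.18 |

## 6 Conclusion

On a large training set, one global shuffle followed by local shuffles is contiguous to repeated global shuffling for fewer than $S^*$ epochs, and is asymptotically singular to it for more. The threshold depends only on the local batch size and the number of workers. Our comparison is asymptotic in $n$. An explicit bound on $n_0$ in Corollary 3.3, and the regime in which $b$ or $M$ grows with $n$, remain open.

## 7 Appendix

### 7.1 The entropy inequality

For $x\in[0,1]$, let $\phi(x)=-x\log x$ and $h(x)=\phi(x)+\phi(1-x)$, and put

$$
D(x)=\phi(1-x)-\frac xb\sum_{i=0}^{b-1}\log\frac{b-ix}{b-i}.
$$

**Lemma 7.1.** *Let $A$ be a random $b$-element subset of a finite set, and let $p_j=\mathbb P(j\in A)$. Then*

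$$
H(A)\le\sum_j\big(h(p_j)-D(p_j)\big),
$$

*with equality when $A$ is uniform.*

*Proof.* List $A$ in uniformly random order as $J_1,\dots,J_b$. Then

$$
H(A)+\log b!=\sum_{i=0}^{b-1}\sum_j\mathbb E\,\phi\big(\mathbb P(J_{i+1}=j\mid J_1,\dots,J_i)\big).
$$

The conditional probability has mean $p_j/b$. It vanishes outside the event $j\notin\{J_1,\dots,J_i\}$, which has probability $1-ip_j/b$. Jensen's inequality on that event bounds the $(i,j)$ term by

$$
\frac{p_j}{b}\log\frac{b-ip_j}{p_j}.
$$

Subtracting $\log b!=\sum_j\frac{p_j}b\sum_{i<b}\log(b-i)$ gives the claim. For uniform $A$, the conditional probability is constant on the event, so equality holds. $\square$

For a probability vector $p$ on $[M]$, put

$$
\mathcal D(p)=\sum_mD(p_m),\qquad \mathcal G(p)=\sum_m\phi(1-p_m).
$$

Let $u$ be the uniform vector.

**Lemma 7.2.** *For $M\ge2$ and every $p$,*

$$
\frac{\mathcal D(p)}{\mathcal D(u)}\ge\frac{\mathcal G(p)}{\mathcal G(u)}\ge\frac{H(p)}{H(u)}.
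$$

The second inequality is a form of the one-particle inequality in [4]. We include a proof.

*Proof of the first inequality.* Let $e_k(x)=x-x^{k+1}$. Expanding the logarithms gives

$$
\phi(1-x)=\sum_{k\ge1}\frac{e_k(x)}{k(k+1)},\qquad
D(x)=\sum_{k\ge1}\frac{a_ke_k(x)}{k(k+1)},\qquad
a_k=1-\frac{k+1}{b^{k+1}}\sum_{i<b}i^k.\tag{2}
$$

Comparison with an integral shows that $0<a_k\le1$.

The sequence $a_k$ is nondecreasing. This is the inequality

$$
(k+2)\sum_{i<b}i^{k+1}\le(k+1)\,b\sum_{i<b}i^k,
$$

which is trivial for $b=1$. When $b$ increases by one, the left side grows by $(k+2)b^{k+1}$. The right side grows by $(k+1)b^{k+1}+(k+1)\sum_{i\le b}i^k$, which is at least as much.

Next put $E_k(p)=\sum_me_k(p_m)$. We show that $r_k=E_k(p)/E_k(u)$ is also nondecreasing. Let

$$
q(x)=\frac{e_{k+1}(x)}{e_k(x)}=\frac{1-x^{k+1}}{1-x^k},
$$

extended continuously to $[0,1]$. On $(0,1)$,

$$
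q''(x)=\frac{kx^{k-2}\big[(k-1)(1-x^{k+1})-(k+1)(x-x^k)\big]}{(1-x^k)^3}.
$$

For $x=e^{-2t}$, the bracket is a positive multiple of $(k-1)\sinh((k+1)t)-(k+1)\sinh((k-1)t)$. This is nonnegative because $\sinh(t)/t$ increases. So $q$ is convex. Since $q\ge1=q(0)$, it is also nondecreasing. Its tangent at $1/M$ gives

$$
E_{k+1}(p)\ge q(1/M)E_k(p)+q'(1/M)\sum_me_k(p_m)(p_m-1/M).
$$

The last sum equals

$$
\frac1M\sum_{m<m'}(p_m-p_{m'})^2\Big(1-\sum_{i=0}^kp_m^ip_{m'}^{k-i}\Big).
$$

It is nonnegative, since the inner sum is at most $(p_m+p_{m'})^k\le1$. As $q(1/M)=E_{k+1}(u)/E_k(u)$, we obtain $r_{k+1}\ge r_k$.

By (2), $\mathcal G(p)/\mathcal G(u)$ is the average of the $r_k$ with weights proportional to $E_k(u)/(k(k+1))$. The ratio $\mathcal D(p)/\mathcal D(u)$ is their average after these weights are multiplied by $a_k$. Both sequences are nondecreasing, so Chebyshev's sum inequality shows that the second average is at least the first.

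*Proof of the second inequality.* For $M=2$ we have $\mathcal G=H$. Let $M\ge3$, and let $\kappa$ be the infimum of $\mathcal G/H$ over the simplex without its vertices. Then

$$
\kappa\le\frac{\mathcal G(u)}{H(u)}=\frac{(M-1)\log\frac M{M-1}}{\log M}<1.
$$

If the largest coordinate of $p$ is $1-\varepsilon$, then $\mathcal G(p)\ge\phi(\varepsilon)$ and $H(p)\le\phi(\varepsilon)+O(\varepsilon)$. So the ratio has limit inferior at least one at each vertex. The infimum is therefore attained at some $p$, and $\kappa>0$.

This $p$ minimizes $\mathcal G-\kappa H$, with value zero. It has no zero coordinate, since moving mass $\varepsilon$ to such a coordinate would change the value by $-\kappa\varepsilon\log(1/\varepsilon)+O(\varepsilon)<0$. By stationarity, $\log(1-p_m)+\kappa\log p_m$ has a common value $\Lambda$ for all $m$. Hence

$$
0=\mathcal G(p)-\kappa H(p)=\Lambda-\sum_m\log(1-p_m).
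$$

Suppose $p_1$ is the largest coordinate, and write $p_1=1-(M-1)x$ with $0<x\le1/M$. The last identity and concavity give

$$
\kappa\log p_1=\sum_{m\ge2}\log(1-p_m)\le(M-1)\log(1-x).
$$

Thus

$$
\kappa\ge\frac{(M-1)\log(1-x)}{\log(1-(M-1)x)}.
$$

The numerator and denominator vanish at zero, and the ratio of their derivatives, $(1-(M-1)x)/(1-x)$, is decreasing. So the quotient is decreasing. Its value at $x=1/M$ is $\mathcal G(u)/H(u)$, which proves the claim. $\square$

**Proof of Theorem 3.2.** Fix $b$ and use subscripts to show the dependence on $M$. Put $\theta_M=\Delta_M/(bM\log M)$ for $M\ge2$, and $\theta_1=\Delta_1=0$. We prove

$$
H(Z)\le(1-\theta_M)\sum_jH(Z_j)
$$

by induction on $M$. The case $M=1$ is trivial. Let $M\ge2$ and $\theta=\theta_{M-1}$.

We first check that

$$
\mathcal D(u)\ge\theta\,\mathcal G(u).\tag{3}
$$

This is clear for $M=2$. By (2), $\tau_M:=MD(1/M)=\mathcal D(u)$ increases with $M$. The equality case of Lemma 7.1 gives

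$$
\Delta_M-\Delta_{M-1}=Bh(1/M)-\log\binom Bb=b\tau_M.
$$

So for $M\ge3$,

$$
\theta\le\frac{(M-2)\tau_M}{(M-1)\log(M-1)}\le\tau_M,
$$

where we used $\log x\ge1-1/x$. Since $\mathcal G(u)\le1$, (3) follows.

Let $p_j$ be the law of $Z_j$, and let $A_m=\{j:Z_j=m\}$. Given $A_m$, the other positions form a balanced word on $M-1$ letters. Also, $A_m$ determines whether $Z_j=m$. The induction hypothesis therefore yields

$$
H(Z\mid A_m)\le(1-\theta)\sum_jH(Z_j\mid A_m)\le(1-\theta)\sum_j\big(H(p_j)-h(p_{jm})\big).
$$

Add the bound of Lemma 7.1 on $H(A_m)$ and average over $m$. Since $\sum_mh(p_m)=H(p)+\mathcal G(p)$, we get $H(Z)\le\sum_j\Xi(p_j)$, where

$$
\Xi(p)=\Big(1-\theta+\frac\theta M\Big)H(p)-\frac{\mathcal D(p)-\theta\,\mathcal G(p)}M.
$$

For uniform $Z$, every step of this bound is an equality. Hence $\Xi(u)=(1-\theta_M)H(u)$. By Lemma 7.2 and (3),

$$
\mathcal D(p)-\theta\mathcal G(p)\ge\big(\mathcal D(u)-\theta\mathcal G(u)\big)\frac{\mathcal G(p)}{\mathcal G(u)}\ge\big(\mathcal D(u)-\theta\mathcal G(u)\big)\frac{H(p)}{H(u)}.
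$$

It follows that $\Xi(p)\le\Xi(u)H(p)/H(u)=(1-\theta_M)H(p)$. $\square$

### 7.2 The second moment: proof of Theorem 3.1(a)

Constants in this subsection depend only on $b,M,S$. Put $d=(M-1)^2$ and

$$
\gamma=\frac{\log\omega}{B\log M}=1-\frac1{S^*}.
$$

**Step 1: reduction to overlap tables.** There are $\mathcal N=n!/(bT)!^M$ partitions, and each batching is compatible with $\omega^T$ of them. By symmetry, a fixed partition is compatible with a uniform batching with probability $\pi=\omega^T/\mathcal N$. So, for independent uniform partitions $c,c'$,

$$
L=\pi^{-S}\,\mathbb E_c\prod_s\mathbf 1\{c\sim Y_s\},\qquad
\mathbb E_gL^2=\mathbb E_{c,c'}\,\rho(c,c')^S,
$$

where $\rho(c,c')=\pi^{-2}\,\mathbb P_Y(c\sim Y,\ c'\sim Y)$. This quantity depends only on the table $N_{am}=\#\{i:c(i)=a,\ c'(i)=m\}$.

Fix $c$. For uniform $c'$, the table has law

$$
P_0(N)=\frac{(bT)!^{2M}}{n!\prod_{a,m}N_{am}!}.
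$$

Now instead draw $Y$ uniformly subject to $c\sim Y$, and then $c'$ uniformly subject to $c'\sim Y$. This $c'$ has density $\rho(c,\cdot)$ with respect to the uniform law. If $P_1$ is the resulting law of $N$, then $\rho=P_1/P_0$, and

$$
\mathbb E_gL^2=\sum_NP_1(N)^SP_0(N)^{1-S}.\tag{4}
$$

Under $P_1$, the table is a sum of $T$ independent copies of $X$, the overlap table of a fixed balanced word with a uniform one.

**Step 2: the central terms.** Identify a table with its upper left $(M-1)\times(M-1)$ block, a point of $\mathbb Z^d$. Let $x\in\mathbb R^d$ have entries $(N_{am}-n/M^2)/\sqrt n$. Define

$$
\Pi_{aa'}=\frac{\mathbf 1\{a=a'\}}M-\frac1{M^2}\quad(a,a'<M),\qquad \Sigma=\Pi\otimes\Pi,
$$

and write $g_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. Stirling's formula gives

$$
P_0(N)=(1+o(1))\,n^{-d/2}g_\Sigma(x),
$$

uniformly for bounded $x$.

The covariance formula for sampling without replacement gives $\operatorname{Cov}X=\frac{B^2}{B-1}\Sigma$. Every nonnegative integer table with margins $b$ is a possible value of $X$. So each basis vector of $\mathbb Z^d$ is a difference of two values of $X$: take two permutation matrices that differ by the appropriate transposition, and add $b-1$ times the identity to both. The lattice local limit theorem therefore applies, and gives

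$$
P_1(N)=(1+o(1))\,n^{-d/2}g_{\alpha\Sigma}(x),\qquad\alpha=\frac B{B-1},
$$

uniformly for bounded $x$.

Thus the terms of (4) with $|x|\le R$ converge to $\int_{|x|\le R}g_{\alpha\Sigma}^Sg_\Sigma^{1-S}$. Since $S<B$, the integral over all of $\mathbb R^d$ is finite and equals

$$
\Big[\alpha^{-S}\big(S/\alpha+1-S\big)^{-1}\Big]^{d/2}=e^v.\tag{5}
$$

**Step 3: the other terms.** Let $Q=N/(bT)$, a doubly stochastic matrix with rows $Q_a$, and put

$$
I(Q)=\log M-\frac1M\sum_aH(Q_a).
$$

Pinsker's inequality gives $nI(Q)\ge|x|^2/2$. Stirling's formula, with $k!\le e\sqrt n\,(k/e)^k$ for $0\le k\le n$, gives

$$
P_0(N)\ge C^{-1}n^{-d/2}e^{-nI(Q)}\quad\text{for all }N.\tag{6}
$$

Suppose $P_1(N)>0$. Fix $Y\sim c$, and let $c'$ be uniform among the $\omega^TP_1(N)$ partitions that are compatible with $Y$ and have overlap $N$ with $c$. Apply subadditivity over the batches, Theorem 3.2 inside each batch, and concavity of entropy inside each class of $c$. This gives

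$$
\log\big(\omega^TP_1(N)\big)\le\gamma\sum_iH(c'(i))\le\gamma n\big(\log M-I(Q)\big).
$$

Since $T\log\omega=\gamma n\log M$, we obtain

$$
P_1(N)\le e^{-\gamma nI(Q)}.\tag{7}
$$

Near the constant matrix we also need the polynomial factor. Tilt the uniform law on balanced words by $e^{\langle\beta,X\rangle}$, and call the result $\nu_\beta$. The covariance of $X$ is nonsingular. By the inverse function theorem, the constant matrix has a fixed neighborhood $\mathcal U$ such that each $Q\in\mathcal U$ satisfies $bQ=\mathbb E_{\nu_\beta}X$ for some $|\beta|\le1$. For this $\beta$,

$$
P_1(N)=e^{-T(\log\omega-H(\nu_\beta))}\;\nu_\beta^{\otimes T}(X_1+\dots+X_T=N).
$$

Theorem 3.2 and concavity give $\log\omega-H(\nu_\beta)\ge\gamma BI(Q)$. All words have $\nu_\beta$-probability bounded below, and each basis vector is a difference of two values of $X$. So the characteristic function of $X$ under $\nu_\beta$ has modulus at most $e^{-|t|^2/C}$ on $[-\pi,\pi]^d$, with $\pi$ here the usual constant. Fourier inversion bounds the last probability by $CT^{-d/2}$. Therefore

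$$
P_1(N)\le Cn^{-d/2}e^{-\gamma nI(Q)}\quad\text{for }Q\in\mathcal U.\tag{8}
$$

Let $\varepsilon=S\gamma+1-S=1-S/S^*>0$. By (6) and (8), a term of (4) with $Q\in\mathcal U$ is at most $Cn^{-d/2}e^{-\varepsilon|x|^2/2}$. The sum of these terms over $|x|>R$ tends to zero as $R\to\infty$, uniformly in $n$.

Outside $\mathcal U$, $I(Q)$ is bounded away from zero. By (6) and (7), each such term is at most $Cn^Ce^{-\varepsilon nI(Q)}$, and there are only polynomially many. Their sum tends to zero. Together with (5), this proves part (a). $\square$

### 7.3 The likelihood ratio: proof of Theorem 3.1(b) and (c)

For $S=1$ we have $L=W=1$. Let $S\ge2$. Then $B\ge3$, and $|\delta_k|\le1/2$ for $k\ge2$. We use the following form of Janson's theorem.

**Theorem 7.3** ([10]). *Let $L_n=dP_n/dQ_n$, and let $\lambda_k>0$ and $\delta_k>-1$. Suppose that counting variables $(C_{k,n})_k$ converge in finite-dimensional distributions to independent Poisson variables, with means $\lambda_k$ under $Q_n$ and means $\lambda_k(1+\delta_k)$ under $P_n$. Suppose also that*

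$$
\mathbb E_{Q_n}L_n^2\to\exp\Big(\sum_k\lambda_k\delta_k^2\Big)<\infty.
$$

*Then $P_n$ and $Q_n$ are mutually contiguous. Under $Q_n$, the ratio $L_n$ converges in distribution to $\prod_k(1+\delta_k)^{\xi_k}e^{-\lambda_k\delta_k}$, where the $\xi_k$ are independent Poisson variables with means $\lambda_k$.*

Form the bipartite graph that joins each example to the $S$ batches containing it. Let $C_k$ count its cycles of length $2k$. Consecutive batches on a cycle come from different epochs. The number of admissible sequences of epochs is thus the number of proper $S$-colorings of a $k$-cycle,

$$
\sigma_k=(S-1)^k+(-1)^k(S-1).
$$

If $\sigma_k=0$, then $C_k=0$ and we omit that index.

Given the epochs, there are $(1+o(1))T^k$ choices of batches and $(1+o(1))n^k$ choices of examples. Under $\mathbb P_g$, two given examples lie in a given batch with probability asymptotic to $B(B-1)/n^2$. Under $\mathbb P_l$, condition on the partition. For examples held by workers $a$ and $a'$, the probability is asymptotic to $b(b-\mathbf 1\{a=a'\})/(bT)^2$.

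Within each epoch, the prescribed pairs are disjoint and go to different batches, so these probabilities multiply up to a factor $1+o(1)$. Each cycle is counted $2k$ times. With $\mathbf J$ the all-ones $M\times M$ matrix and $\mathbf I$ the identity, we get

$$
\mathbb E_gC_k\to\frac{\sigma_k(B-1)^k}{2k}=\lambda_k,\qquad
\mathbb E_lC_k\to\frac{\sigma_k\operatorname{tr}\big[(b\mathbf J-\mathbf I)^k\big]}{2k}=\lambda_k(1+\delta_k).
$$

In a joint factorial moment, the same count shows that tuples of vertex-disjoint cycles contribute the product of these limits. Any other tuple of distinct cycles has a union with more edges than vertices. A fixed set of $e$ edges is present with probability $O(n^{-e})$ under either law, so these tuples contribute $O(1/n)$. The method of moments gives both Poisson limits.

Finally, adding the vanishing $k=1$ term to the series,

$$
\sum_{k\ge2}\lambda_k\delta_k^2
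=\frac d2\Big[-\log\Big(1-\frac{S-1}{B-1}\Big)-(S-1)\log\Big(1+\frac1{B-1}\Big)\Big]=v.
$$

Part (a) and Theorem 7.3 now prove (b).

By (a), $L$ is uniformly integrable, so $\mathbb E_g|L-1|\to\mathbb E|W-1|$. The upper bound in (c) follows from Cauchy–Schwarz. For the lower bound, use $\frac12\mathbb E|W-1|\ge1-\mathbb E\sqrt W$ and

$$
\mathbb E\sqrt W=\exp\Big(-\frac12\sum_k\lambda_k\big(\sqrt{1+\delta_k}-1\big)^2\Big)\le e^{-v/10}.
$$

The last step holds because $(1+\sqrt{1+\delta_k})^2\le5$. $\square$

### 7.4 Proofs of Corollaries 3.3 and 3.4

For $S\le b$,

$$
v=\frac{(M-1)^2}2\sum_{k\ge2}\frac{S^k-S}{kB^k}\le\frac{(M-1)^2S^2}{4B^2(1-S/B)}\le\frac{S^2}{4b^2}\le\frac14.
$$

Hence $\sqrt{e^v-1}\le\sqrt{e^{1/4}-1}\;S/b<0.535\,S/b$. By Theorem 3.1(a), $\big(\mathbb E_g(L-1)^2\big)^{1/2}\le0.54\,S/b$ for large $n$. Independent extra randomness does not change $L$. Apply Cauchy–Schwarz to

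$$
\mathbb E_lR-\mathbb E_gR=\mathbb E_g\big[(L-1)(R-\mathbb E_gR)\big].
$$

An indicator has variance at most $1/4$, so Corollary 3.3 follows.

In Corollary 3.4, the likelihood ratio is a product of $S/r$ independent copies of the ratio for $r$ epochs. Its limiting second moment is at most $\exp\big(\frac Sr\cdot\frac{r^2}{4b^2}\big)$, which gives the distance bound. Its limit in distribution is positive and has mean one, so Le Cam's first lemma gives mutual contiguity. $\square$

### 7.5 Proof of Theorem 4.1

Put $\ell=\lfloor T\min\{1,(S-S^*)/2\}\rfloor$ and $K=ST-\ell$. Call the history $(\mathcal B_0,\dots,\mathcal B_{K-1})$ *splittable* if some partition gives each worker exactly $b$ examples of every one of these batches. Under local shuffling, the history is always splittable.

Under global shuffling, a fixed partition has this property with probability at most

$$
\Big(\frac{\omega^T}{\mathcal N}\Big)^{S-1}\frac{\omega^{T-\ell}M^{B\ell}}{\mathcal N}.
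$$

Take a union bound over partitions, and use $\mathcal N\ge M^n/(n+1)^M$ and $n\log M=\Delta S^*T$. This gives

$$
\mathbb P_g(\text{splittable})\le(n+1)^{MS}\exp\big(-\Delta[(S-S^*)T-\ell]\big)=e^{-\Omega(T)},\tag{9}
$$

which proves the first claim.

For the example, let $w=(x,y,z)\in\mathbb R\times\mathbb R^{n\times K}\times\mathbb R$. Choose smooth functions as follows, with first and second derivatives bounded by absolute constants.

- $\psi:\mathbb R\to[0,1]$ equals one on $[-\frac14,\frac14]$ and has support inside $(-\frac12,\frac12)$.
- $U$ satisfies $-1\le U'\le0$, has slope $-1$ on $(-\infty,ST-1]$, and vanishes on $[ST,\infty)$.
- $V$ satisfies $-1\le V'\le0$, is constant on $(-\infty,0]$, has slope $-1$ on $[1,\ell-1]$, and vanishes on $[\ell,\infty)$.

Encode a history $\mathcal H$ by the array $y^{\mathcal H}_{ik}=\mathbf 1\{i\in\mathcal B_k\}$, and set

$$
\Psi(y)=\sum_{\mathcal H\text{ not splittable}}\psi\big(\|y-y^{\mathcal H}\|\big),
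$$

$$
f_i(w)=U(x)+V(z)+B\sum_{k=0}^{K-1}\psi(x-k)(1-\sin y_{ik})+\psi(x-K)\,\Psi(y)\,(1-\sin z).
$$

Distinct histories have arrays at distance at least one. So in each of the two sums, the terms have disjoint supports. Thus $f_i$ is smooth and nonnegative, and its gradient and Hessian have norm $O(B)$.

Since $\psi'$ vanishes at the integers, (1) gives $x_k=k$ for all $k\le ST$. Step $k<K$ changes $y_{ik}$ from zero to one for $i\in\mathcal B_k$, and changes nothing else in $(y,z)$. After $K$ steps, therefore, $y=y^{\mathcal H}$ and $z=0$.

If $\mathcal H$ is not splittable, step $K$ sets $z=1$, and each later step adds one. Then $z_{ST}=\ell$ and $F(w_{ST})=0$. By (9), this happens under global shuffling with probability $1-e^{-\Omega(T)}$.

If $\mathcal H$ is splittable, $z$ stays at zero, and $F(w_{ST})=V(0)\ge\ell-2$. Since $F(w_0)\le ST+\ell+B$ and $\ell$ is of order $T$, this is at least $c_0F(w_0)$ for large $T$. $\square$
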